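# Resolving Entanglements One Symbol at a Time in Topological Interference Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-user wired interference network with alternating connectivity is considered. We ask how much rate is lost if every receiver has to resolve its signals successively, using only channel outputs that contain at most one unknown symbol. Such a receiver makes no errors, whatever the nonzero channel coefficients are. If no receiver hears two interferers at once, we show that nothing is lost. Successive codes, possibly nonlinear, then approach the whole capacity region, for every number of users, field and state distribution, even when compared with codes that know the coefficients. For arbitrary states and i.i.d. uniform nonzero coefficients, the loss is at most $3K$ bits per user, independently of the field size. The number of resolving rounds cannot be bounded. We give a two-state network with sum-capacity $5$ whose best sum-rate with $d\ge2$ rounds is exactly $5-1/(2d+2)$.

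## I. Introduction

When transmitters do not know the channel coefficients, a coding scheme should depend on them as little as possible. In topological interference management (TIM) [1], the transmitters know only which links are present.

For a fixed topology and fast fading, repetition schemes were designed in [2]. The ranks attained by general linear schemes were determined in [3] by means of matroid union. These schemes work for almost all coefficients, and each receiver solves a system of equations. Upper bounds for fast fading were obtained in [4].

Alternating connectivity was introduced in [5], which gives the two-user sum-capacity. Three users with equiprobable states and at most one interferer per receiver were treated in [6]. Gherekhloo, Chaaban and Sezgin [7] then studied seven entangled states with arbitrary probabilities. Their scheme, called JEMS, splits the states and removes interference successively over several resolving states.

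In that scheme a receiver never solves a system of equations. It subtracts what it knows and divides by one coefficient, so the scheme works for *all* nonzero coefficients. This raises two questions which, to our knowledge, have not been studied.

- Can the entanglements of every network be resolved in this way?
- How many resolving rounds are needed?

Theorem 1 answers the first question. Successive codes approach capacity if each receiver hears at most one interferer at a time, and come within a constant gap otherwise. In the first case, the zero-error capacity under adversarial coefficients therefore equals the Shannon capacity with perfect channel knowledge. Theorem 2 makes any generically decodable linear code successive, at vanishing cost, by rearranging copies of it. Theorem 3 shows that no finite number of rounds suffices in general.

Starting a successive decoder by time shifts is a known idea. It underlies ZigZag decoding [8] and spatial coupling [9]. Closest to this work, Walzer [10] showed that coupling makes random hypergraphs peelable up to the orientability threshold, and Wang et al. [11] attained the two-user Han–Kobayashi region by successive decoding of staggered codewords. Here the codes are arbitrary, the decoding is free of errors, and one set of shifts serves any number of receivers.

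## II. System Model

Tx $i$ has a uniform message $W_i\in\mathcal W_i$ for Rx $i$, $i=1,\dots,K$, and the messages are independent. A *state* specifies which transmitters each receiver hears. Rx $j$ always hears Tx $j$. State $s$ has probability $\lambda_s$.

As in [5], [7], the order of the states plays no role. A code of length $n$ uses a finite set $T$ of slots, at most $n\lambda_s$ of which are in state $s$. Let $T_{ji}$ be the set of slots in which Rx $j$ hears Tx $i$. Tx $i$ maps $W_i$ to $X_i\in\mathbb F_q^T$, and Rx $j$ observes

$$Y_{j,t}=\sum_{i:\,t\in T_{ji}}h_{ji,t}X_{i,t},\qquad h_{ji,t}\in\mathbb F_q\setminus\{0\}.$$

All nodes know the states, and each receiver knows its own coefficients. We write $X_{i,S}=(X_{i,t})_{t\in S}$. Unless stated otherwise, logarithms and entropies are to base $q$. The rates are $R_i=\frac1n\log|\mathcal W_i|$.

We compare three closed rate regions.

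- $\mathcal C^0_q$: decoding must be correct for all messages and all nonzero coefficients.
- $\mathcal C_q$: the coefficients are i.i.d. uniform on $\mathbb F_q\setminus\{0\}$, and the error probability must vanish as $n\to\infty$.
- $\mathcal C^*_q$: the error probability must vanish, and the nonzero coefficients may be chosen together with the code. This region contains the one with perfect channel knowledge at the transmitters.

Clearly $\mathcal C_q^0\subseteq\mathcal C_q\subseteq\mathcal C_q^*$. Finally, let

$$\kappa=\sum_s\lambda_s\cdot\#\{j:\text{Rx }j\text{ hears at least two interferers in state }s\}\le K .$$

The networks of [6] and [7] have $\kappa=0$.

## III. Successive Resolution in TIM

Suppose that Rx $j$ works through sets of slots $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_d$. Call $X_{i,t}$ *known after round $r$* if it is a function of $X_{i,A_r\cap T_{ji}}$. A code is *successive with $d$ rounds* if every Rx $j$ has such sets for which:

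1. in each slot of $A_{r+1}$, at most one of the symbols heard by Rx $j$ is not known after round $r$;
2. $W_j$ is a function of $X_{j,A_d}$.

By induction, $Y_{j,A_r}$ then determines all symbols that Rx $j$ hears in $A_r$, whatever the nonzero coefficients are. The scheme of [7] is successive with three rounds. Its encoders only repeat symbols, whereas we allow arbitrary encoders.

Let $\mathcal S_q\subseteq\mathcal C_q^0$ be the closure of the set of rates of successive codes. Since codes can be concatenated and messages can be fixed, $\mathcal S_q$ is convex and closed under decreasing rates.

To see what can go wrong, let two transmitters repeat $a$ and $b$ in the same two slots. A receiver hearing both gets two combinations $L(a,b)$. These are independent for most coefficients, but successive resolution cannot start. If we take many copies and shift one of the repetitions, the receiver instead sees $a_1,\ L(a_1,b_1),\ L(a_2,b_1),\dots$, which it can resolve. Two difficulties arise in general.

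- A shift that helps one receiver may block another.
- The dependencies among the symbols of a general code are statistical, whereas resolution needs exact functional dependencies.

Lemmas 1 and 2 deal with these in turn.

## IV. Main Results

**Theorem 1.** *For every $K$ and every state distribution, $\mathcal S_q=\mathcal S$ does not depend on $q$, and*

$$\mathcal S\subseteq\mathcal C_q^0\subseteq\mathcal C_q\subseteq\mathcal S+\Big[0,\frac{3\kappa}{\log_2q}\Big]^K .$$

*If $\kappa=0$, then $\mathcal S=\mathcal C_q^0=\mathcal C_q=\mathcal C_q^*$ for every field, including $\mathbb F_2$.*

The proof uses three standard facts [12, Chs. 41, 42, 44].

- **(M1)** Given matroids with rank functions $r_i$ on subsets $D_i$ of a finite set $U$, the largest total size of disjoint independent sets, one from each matroid, is $\min_{S\subseteq U}\big[|U\setminus S|+\sum_ir_i(S\cap D_i)\big]$.
- **(M2)** The intersection of the independent set polytopes of two matroids has integral vertices.
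- **(M3)** If $g$ is integer-valued, nondecreasing and submodular, with $g(\emptyset)=0$, then $A\mapsto\min_{A'\subseteq A}[g(A')+|A\setminus A'|]$ is a matroid rank function. So is its minimum with a nonnegative integer.

### Achievability

We may treat $N$ slots of the same state as one slot with alphabet $\Sigma=\mathbb F_q^N$. A codebook in $\Sigma^T$ *obeys* a matroid on $T$ with rank function $r$ if, whenever $r(A\cup\{t\})=r(A)$, codewords that agree on $A$ also agree at $t$.

**Lemma 1.** *Let the codebook of each Tx $i$ obey a matroid with rank function $r_i$. Suppose that every Rx $j$ has a set $U_j\subseteq T$ with $r_j(U_j)=r_j(T)$ and*

$$\sum_i\big[r_i(U_j\cap T_{ji})-r_i(S\cap T_{ji})\big]\le|U_j\setminus S|\quad\text{for all }S\subseteq U_j.\tag{1}$$

*Put $\Delta=K^2|T|$. For every $\ell$, there is a successive code that uses $\ell+\Delta$ copies of each slot and carries $\ell$ freely chosen codewords of each user.*

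*Proof.* An *assignment* for Rx $j$ consists of disjoint sets $B_1,\dots,B_K$, where $B_i$ is a basis of $U_j\cap T_{ji}$ in matroid $i$. Assignments exist by (1) and (M1).

*Choice of shifts.* We use the isolation argument of [13]. Draw the shifts $\delta_{i,t}$ independently and uniformly from $\{0,\dots,\Delta\}$, and give an assignment the weight $\sum_i\sum_{t\in B_i}\delta_{i,t}$.

Fix $j,i,t$ and all shifts other than $\delta_{i,t}$. For at most one value of $\delta_{i,t}$ does Rx $j$ have lightest assignments both with and without $t\in B_i$. The probability that some receiver has two lightest assignments is thus at most $K^2|T|/(\Delta+1)<1$. Fix shifts for which every receiver has a unique lightest assignment.

*Decoding order.* Fix $j$, with lightest assignment $(B_i)$. We use the exchange graph of weighted matroid intersection (cf. [14]). Its vertex set is $U_j$. It has an arc $u\to t$ with label $i$ and length $\delta_{i,t}-\delta_{i,u}$ whenever $u\in B_i$, $t\in(U_j\cap T_{ji})\setminus B_i$, and $B_i-u+t$ is a basis of $U_j\cap T_{ji}$.

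We claim that every directed cycle has positive length. Consider the polytope of vectors $(x_{i,t})$ such that each $x_i$ is a convex combination of incidence vectors of bases of $U_j\cap T_{ji}$, and $\sum_ix_{i,t}\le1$ for all $t$. It is a face of a polytope as in (M2), so its vertices are the assignments. Hence $(B_i)$ is its unique lightest point.

Given a cycle, apply the exchange of each arc separately to $(B_i)$, and average the resulting incidence vectors. The average has the same sums $\sum_ix_{i,t}$ as $(B_i)$, so it lies in the polytope. It differs from $(B_i)$ and is therefore heavier. This proves the claim.

Now replace each arc length $z$ by $|T|z-1$. The lengths are integers and a simple cycle has at most $|T|$ arcs, so no cycle becomes negative. Let $\pi(u)$ be the least new length of a possibly empty path starting at $u$. Every arc $u\to t$ with label $i$ then satisfies

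$$|T|\delta_{i,u}+\pi(u)<|T|\delta_{i,t}+\pi(t).\tag{2}$$

*The code.* Use slots $(t,\tau)$, $1\le\tau\le\ell+\Delta$, each in the state of $t$. For $1\le c\le\ell$, Tx $i$ sends coordinate $t$ of its $c$th codeword in slot $(t,c+\delta_{i,t})$. It sends zero in the remaining slots. Rx $j$ processes the slots with $t\in U_j$ in increasing order of $|T|\tau+\pi(t)$.

Suppose that in such a slot it hears coordinate $t$ of a codeword of Tx $i$, where $t\notin B_i$. In matroid $i$, the element $t$ is spanned by the other elements of its fundamental circuit, which are the tails of the arcs into $t$ with label $i$. By (2), these coordinates of the same codeword were heard in earlier rounds. So the symbol is known.

The $B_i$ are disjoint, and hence at most one symbol per slot is unknown. Finally, $U_j$ spans matroid $j$, so Rx $j$ obtains all its codewords. ∎

Next, consider arbitrary random inputs $X_i$ on $T$, with entropy functions $f_i(S)=H(X_{i,S})$. Define

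$$G_j(S)=|T\setminus S|+\sum_{i\ne j}f_i(S\cap T_{ji}),\qquad \rho_j=\min_S\,[G_j(S)+f_j(S)]-\min_SG_j(S).$$

Let $U_j$ minimize $G_j$. Then $0\le\rho_j\le f_j(U_j)$. Moreover, $G_j(S)-G_j(U_j)$ is at least $0$ and at least $\rho_j-f_j(S)$. For $S\subseteq U_j$, this gives

$$\sum_{i\ne j}\big[f_i(U_j\cap T_{ji})-f_i(S\cap T_{ji})\big]+(\rho_j-f_j(S))^+\le|U_j\setminus S|.\tag{3}$$

**Lemma 2.** *Let $T$ be the slot set of a code of length $n$. Let the $X_{i,t}$ take values in an alphabet of size $\beta\ge2$, and compute $\rho$ with entropies to base $\beta$. Then $\rho/n\in\mathcal S_q$ for every $q$.*

*Proof.* We expand each entropy function into a matroid, as Matúš does in [15], and realize the matroid by random binning [16] and expurgation.

*The matroids.* Put $\gamma=|T|(|T|+1)+1$. For a positive integer $m$, let

$$k_i=\lfloor m\rho_i\rfloor,\qquad g_i(S)=\lceil mf_i(S)\rceil+|S|\,(2|T|+1-|S|).$$

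As a function of $|S|$, the last term has increments at least $2$ and second difference $-2$. This absorbs the rounding errors. Thus $g_i$ is submodular, $mf_i\le g_i\le mf_i+\gamma$, and

$$g_i(S)-g_i(S')\ge m\,[f_i(S)-f_i(S')]+1\quad\text{for }S'\subsetneq S.\tag{4}$$

Take $m'=m+K\gamma$ copies of each slot, and write $\hat S=S\times\{1,\dots,m'\}$. Applying (M3) to $g_i$ composed with the projection $\hat T\to T$ shows that

$$r_i(A)=\min\Big\{k_i,\ \min_{S\subseteq T}\big[g_i(S)+|A\setminus\hat S|\big]\Big\}\tag{5}$$

is a matroid rank function on $\hat T$. Since $g_i(\{t\})\le m'$, we have $r_i(\hat S)=\min\{k_i,g_i(S)\}$. In particular, $r_j(\hat U_j)=r_j(\hat T)=k_j$.

We check (1) for $\hat U_j$. It states that $A=\hat U_j$ minimizes the submodular function $|\hat U_j\setminus A|+\sum_ir_i(A\cap\hat T_{ji})$ over $A\subseteq\hat U_j$. The unique largest minimizer is invariant under permuting the copies of a slot. It therefore suffices to test $A=\hat S$ with $S\subsetneq U_j$. By (3), the left side of (1) is then at most

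$$m|U_j\setminus S|+(K-1)\gamma\le m'|U_j\setminus S|=|\hat U_j\setminus\hat S|.$$

*The codebooks.* Fix a user and drop its index. If $k\le\gamma+1$, use a single codeword. Otherwise let $\sigma=|\Sigma|=q^N$, and let $\mathbf x$ consist of $\lfloor m\log_\beta\sigma\rfloor$ independent copies of $X$. Call $\mathbf x$ *typical* if

$$\sigma^{-mf(S)-1/4}\le P(\mathbf x_S)\le\sigma^{-mf(S)+1/4}\quad\text{for all }S\subseteq T.$$

For each $(t,a)\in\hat T$, independently choose a uniformly random map $\phi_{t,a}$ from the values of $\mathbf x_t$ to $\Sigma$. The *word* of $\mathbf x$ is $(\phi_{t,a}(\mathbf x_t))_{(t,a)\in\hat T}$.

Draw $\sigma^{k-\gamma-1}$ independent samples. Discard a sample $\mathbf x$ if it is not typical, or if one of the following holds.

(a) For some $A\subseteq\hat T$ and some $S$ attaining the inner minimum in (5), there is a typical $\mathbf x'$ with $\mathbf x'_S\ne\mathbf x_S$ whose word agrees with that of $\mathbf x$ on $A\cap\hat S$.

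(b) For some $A$ with $r(A)=k$, the word of another sample agrees with that of $\mathbf x$ on $A$.

A sample is typical with probability tending to $1$ as $N\to\infty$. Fix a typical $\mathbf x$.

In (a), at most $\sigma^{m[f(S)-f(S')]+1/2}$ projections $\mathbf x'_S$ agree with $\mathbf x_S$ exactly on a given $S'\subsetneq S$. Each collides with probability $\sigma^{-|A\cap(\hat S\setminus\hat S')|}$. By the minimality of $S$, we have $|A\cap(\hat S\setminus\hat S')|\ge g(S)-g(S')$. So (4) shows that (a) has probability $O(\sigma^{-1/2})$.

In (b), a given other sample agrees with $\mathbf x$ exactly on $S$ and collides on $A$ with probability at most

$$\sigma^{-mf(S)+1/4-|A\setminus\hat S|}\le\sigma^{-k+\gamma+1/4}.$$

So (b) has probability $O(\sigma^{-3/4})$.

For large $N$, some outcome therefore retains at least half of the samples. Their words are distinct by (b), and they form the codebook.

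This codebook obeys the matroid. Indeed, let $e\notin A$ and $r(A\cup\{e\})=r(A)$. If $r(A)=k$, the coordinates in $A$ determine the codeword by (b). Otherwise, an inner minimizer $S$ for $A\cup\{e\}$ satisfies $e\in\hat S$ and is also a minimizer for $A$. By (a), the coordinates in $A$ determine $\mathbf x_S$, and hence coordinate $e$.

Lemma 1, applied on $\hat T$, now gives a successive code of length $nm'N(\ell+K^2|\hat T|)$. As $N,\ell\to\infty$, its rates tend to $(k_i-\gamma-1)^+/(nm')$. These tend to $\rho_i/n$ as $m\to\infty$. ∎

### Upper bound

Take codes with vanishing error probability. Let $h$ denote the coefficients and $Z_j$ the interference part of $Y_j$. Fano's inequality gives

$$nR_j\le H(Y_j|h)-H(Z_j|h)+o(n).\tag{6}$$

The outputs in a set $S$ are functions of the symbols heard there, and every other output has entropy at most $1$. Hence, for fixed $h$ and any joint distribution of the inputs,

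$$H(Y_j)\le\min_S\,[G_j(S)+f_j(S)].\tag{7}$$

*The case $\kappa=0$.* For every fixed $h$, the interference $Z_j$ determines all interfering symbols. Thus $H(Z_j)=G_j(T)\ge\min_SG_j(S)$, and $nR_j\le\rho_j+o(n)$. Lemma 2 yields $\mathcal C_q^*\subseteq\mathcal S_q$.

*The general case.* Let the coefficients be i.i.d. uniform. We estimate collisions in the spirit of the aligned image sets method [4]. Let $M_j$ be the set of slots in which Rx $j$ hears at least two interferers, so that $\sum_j|M_j|\le n\kappa$. Let $V_t$ be the tuple of symbols that interfere at Rx $j$ in slot $t$.

Suppose that two values of $V$ agree exactly on the slots in $S$. They can produce the same $Z_j$ only if $T\setminus S\subseteq M_j$. Call these $2^{|M_j|}$ sets $S$ *admissible*. For admissible $S$, the probability over $h$ of such a collision is at most

$$(q-1)^{-|T\setminus S|}\le2^{|M_j|}q^{-|T\setminus S|}.$$

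Let $S_j$, a function of $V$, be an admissible set maximizing $P(V_S)\,q^{-|T\setminus S|}$. Here $P(V_S)$ is the probability of the observed value of $V_S$ for the fixed set $S$. With $V'$ an independent copy of $V$, Jensen's inequality in $h$ gives

$$\begin{aligned}H(Z_j|h)&=\mathbb E\big[-\log\Pr\{Z_j(V',h)=Z_j(V,h)\mid V,h\}\big]\\&\ge\mathbb E\big[\,|T\setminus S_j|-\log P(V_{S_j})\big]-2|M_j|\log2.\end{aligned}\tag{8}$$

Put $J=(S_1,\dots,S_K)$. It is a function of the messages, and $H(J)\le n\kappa\log2$. Let $f_i^J$, $G_j^J$ and $\rho_j^J$ be computed from the conditional distributions of the individual inputs, given the value of $J$.

By independence of the messages, $P(V_S)=\prod_{i\ne j}P(X_{i,S\cap T_{ji}})$. Condition on $J$ in (8), and use for each factor that cross-entropy is at least entropy. We obtain

$$H(Z_j|h)\ge\mathbb E\,G_j^J(S_j)-2n\kappa\log2\ge\mathbb E\min_SG^J_j(S)-2n\kappa\log2.$$

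Applying (7) conditionally on $J$ gives

$$H(Y_j|h)\le n\kappa\log2+\mathbb E\min_S\,[G_j^J(S)+f_j^J(S)].$$

Thus (6) becomes $R_j\le\mathbb E\rho_j^J/n+3\kappa/\log_2q+o(1)$. By Lemma 2 and convexity, $\mathbb E\rho^J/n\in\mathcal S_q$. This proves the upper bound.

### Independence of the field

Take a successive code over $\mathbb F_q$, and let $S$ be a largest minimizer of $G_j+f_j$. Suppose that $A_r\subseteq S$ and $t\in A_{r+1}\setminus S$. Adding $t$ to $S$ lowers $|T\setminus S|$ by $1$ and raises at most one entropy, by at most $1$. This contradicts the choice of $S$.

Hence $A_d\subseteq S$, so $\rho_j\ge f_j(S)=nR_j$. By Lemma 2, the rates of the code lie in $\mathcal S_{q'}$ for every field size $q'$. This completes the proof of Theorem 1. ∎

For linear codes, no binning is needed.

**Theorem 2.** *Let a linear code with slot set $T$ and rates $R$ be decodable when the coefficients are regarded as indeterminates. For every $\ell$, the symbols of $\ell$ copies of it can be rearranged, with zero padding, into a successive code with rates $\frac{\ell}{\ell+K^2|T|}R$. If $q\ge3$, the hypothesis holds for every linear code that is decodable for all nonzero coefficients.*

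In particular, repetition codes as in [2] become successive repetition codes.

*Proof.* Each $f_i$ is now a matroid rank function, and codebook $i$ obeys it. Expand a minor of the matrix seen by Rx $j$ along the column blocks of the users. Different partitions of the rows among the users give different monomials in $h$. So, as in [3], (M1) shows that this matrix has generic rank $\min(G_j+f_j)$, and its interference part has generic rank $\min G_j$.

Decodability means that the two ranks differ by $\dim W_j$. Since $\rho_j\le f_j(U_j)\le f_j(T)\le\dim W_j$, all four quantities are then equal. Hence (3) is (1), and Lemma 1 applies.

Every minor has degree at most one in each coefficient. If $q\ge3$, the interference matrix therefore attains its generic rank at some nonzero coefficients. Decodability at those coefficients gives $\dim W_j\le\rho_j$, which is the hypothesis. ∎

The number of rounds in these constructions grows as the rate loss shrinks. The next theorem shows that this is unavoidable. Consider eight users and two equiprobable states $P$ and $Q$. The table lists the interferer of each receiver.

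| Rx | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| State $P$ | 2 | none | 1 | 1 | 3 | 2 | 2 | 6 |
| State $Q$ | 2 | none | 1 | 1 | 4 | 2 | 2 | 7 |

**Theorem 3.** *Over every field, this network has sum-capacity $5$. For $d\ge2$, the largest sum-rate of a successive code with $d$ rounds, linear or not, is*

$$5-\frac1{2d+2}.$$

*If $q\ge4$, no linear code that is decodable for all nonzero coefficients has sum-rate $5$.*

### Achievability

Take $2d+2$ slots that alternate between $P$ and $Q$. For $1\le a\le2d+1$, a symbol $s_a$ is sent in slots $a$ and $a+1$. It belongs to Tx 2 if $a\equiv d+1\pmod2$, and to Tx 1 otherwise. Tx 3 and Tx 6 send fresh symbols in state $Q$, Tx 4 and Tx 7 in state $P$, and Tx 5 and Tx 8 in both states. All other inputs are zero.

In round $r$, Rx 1 obtains $s_r$ and $s_{2d+2-r}$ from slots $r$ and $2d+3-r$. After $d$ rounds it lacks only $s_{d+1}$, which it does not need. Rx 3, 4, 6 and 7 read the interference in the state where their own transmitter is silent, and cancel it in a second round. Rx 2, 5 and 8 see no interference. In total, $10(d+1)-1$ symbols are delivered in $2d+2$ slots.

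### Upper bound

After padding, a code has $k\le n/2$ slots of each state. We denote these slot sets by $P$ and $Q$ as well. Fix the coefficients. By (6),

$$\begin{aligned}nR_3&\le H(X_{1,P})+H(X_{3,P})+k-H(X_1),\\ nR_4&\le H(X_{1,Q})+H(X_{4,Q})+k-H(X_1),\\ nR_5&\le2k-H(X_{3,P})-H(X_{4,Q}).\end{aligned}$$

We omit the terms $o(n)$, which are absent for zero-error codes. The corresponding bounds hold for users 6, 7 and 8, with $X_2$ in place of $X_1$. Each of the two triples thus contributes at most $4k$. Also $nR_1\le2k-H(X_2)$ and $nR_2\le H(X_2)$. The sum-capacity is therefore at most $5$, and the scheme above gives equality as $d\to\infty$.

Now take a zero-error code, and put $\epsilon_i=k-I(X_{i,P};X_{i,Q})\ge0$ for $i=1,2$. Adding $nR_i=H(X_i)$, $i=1,2$, to the six bounds gives

$$n\sum_jR_j\le10k-\epsilon_1-\epsilon_2.\tag{9}$$

For any set $D$ of slots,

$$H(X_{i,D})\ge H(X_{i,P})-|P\setminus D|\ge|D\cap P|-\epsilon_i,$$

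and likewise for $Q$. Therefore

$$|D|\le2H(X_{i,D})+2\epsilon_i.\tag{10}$$

Suppose that the code is successive, and let $A_0,\dots,A_d$ be the sets of Rx 1. Since $X_1$ is known after round $d$, we may append $A_{d+1}=T$. Fix $r\le d$, and let $D_i$ be the set of slots in which the symbol of Tx $i$ is known after round $r$. Then $A_r\subseteq D_1\cap D_2$ and $A_{r+1}\subseteq D_1\cup D_2$.

The independent variables $X_{1,D_1}$ and $X_{2,D_2}$ are functions of $Y_{1,A_r}$, so their entropies sum to at most $|A_r|$. By (10),

$$|A_{r+1}|+|A_r|\le|D_1|+|D_2|\le2|A_r|+2(\epsilon_1+\epsilon_2).$$

Each round thus adds at most $2(\epsilon_1+\epsilon_2)$ slots, and $\epsilon_1+\epsilon_2\ge k/(d+1)$. Together with (9), this proves the bound for $d$ rounds.

Finally, let $q\ge4$, and suppose that a linear zero-error code has sum-rate $5$. By (9), $\epsilon_1=\epsilon_2=0$. Since $nR_1+nR_2\le2k$, both $W_1$ and $W_2$ have dimension $k$, and $X_{i,P}$ and $X_{i,Q}$ are invertible functions of $W_i$.

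Rx 1 decodes $W_1$ and then also $W_2$. Its $2k\times2k$ determinant therefore vanishes for no choice of nonzero coefficients. This determinant has at least two monomials: one takes $P$ from Tx 1 and $Q$ from Tx 2, and one does the reverse.

However, a polynomial that has degree at most one in each variable and no zero with all coordinates nonzero must be a monomial. Indeed, write it as $ax+b$. The product $ab$ vanishes at all points with nonzero coordinates and has degree at most $2<q-1$ in each variable. So $a=0$ or $b=0$, and induction applies. This contradiction completes the proof of Theorem 3. ∎

## V. Conclusion

Successive resolution was shown to approach the capacity region of every network in which each receiver hears at most one interferer at a time. For these networks, the normalized capacity region does not depend on the field, on knowledge of the coefficients, or on whether errors are allowed. For all other networks with i.i.d. uniform nonzero coefficients, the loss is at most $3\kappa$ bits per user, so the normalized zero-error and Shannon regions have the same limit for large fields. Approaching capacity can require unboundedly many rounds, even with two states. Whether $\mathcal C_q^0=\mathcal S$ for every fixed $q\ge3$ when $\kappa>0$ is left open.
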